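\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Lcal}{\mathcal{L}}

\title[The sharp noise threshold for stochastic neural fields]{The sharp noise threshold for ergodicity of stochastic neural fields with compact connectivity and bounded activation}
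\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stochastic Amari equation with decay rate $\alpha$, a compact connectivity operator, a bounded Lipschitz activation function, and a noise coefficient with squared Lipschitz constant $C_B$. For every such field and every $\eps>0$, we construct two bounded, elliptic, spatially nonlocal noise coefficients with $C_B\le 2\alpha+\eps$. The first admits no invariant probability measure. The second has a covariance which is constant up to a factor $1+\eps$, and admits a continuum of mutually singular invariant measures of full support. The value $2\alpha$ is exact. If $C_B<2\alpha$, elliptic noise gives exponential ergodicity, whatever the size, sign or symmetry of the kernel. If $C_B=2\alpha$, bounded elliptic noise always has an invariant measure, but uniqueness can fail for kernels of arbitrarily small norm. For elliptic noise in this setting, the kernel term in the ergodicity condition of Otsetova and T\"olle can therefore be deleted, while the noise term cannot be improved.
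\end{abstract}

\maketitle

{\footnotesize
\tableofcontents
}

\section{Introduction}

Neural field equations describe the activity of cortical tissue on a scale at which individual neurons are no longer resolved, see \cite{Bressloff} for a survey. In the model of Amari \cite{Amari}, the voltage on a domain $U\subset\R^d$ decays at a rate $\alpha>0$ and receives input from the rest of the domain through
\[(Ku)(x):=\int_U w(x,y)u(y)\,dy,\qquad F(u)(x):=f(u(x)),\]
where $w$ is the connectivity kernel and $f$ is the activation function. With Gaussian fluctuations, one arrives at the equation
\begin{equation}\label{eq:model}
du(t)=\big[-\alpha u(t)+KF(u(t))\big]\,dt+B(u(t))\,dW(t),\qquad u(0)=v,
\end{equation}
in $H:=L^2(U,\rho)$. Here $\rho$ is a weight, $W$ is a cylindrical Wiener process in a separable Hilbert space $V$, and $B$ is a Lipschitz map from $H$ to the Hilbert--Schmidt operators $L_2(V,H)$. We write $C_B:=\Lip(B)^2$.

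Well-posedness of \eqref{eq:model} is treated in \cite{KR,FI,OT}. Kuehn and T\"olle \cite{KT} identified the unique invariant measure when the kernel is symmetric and semidefinite and the noise is additive and matched to the kernel. For multiplicative noise, Otsetova and T\"olle \cite{OT} proved exponential ergodicity under the condition
\begin{equation}\label{eq:OT}
\|K\|\Lip(f)+\tfrac12 C_B<\alpha.
\end{equation}
They obtain existence from further hypotheses, among them semidefiniteness of the symmetric part of $K$, and they leave kernels of mixed type as an open problem.

We ask how far \eqref{eq:OT} can be relaxed. If the noise may degenerate, a planar example shows that equality already destroys uniqueness, see Example \ref{ex:planar}. Such finite-dimensional obstructions disappear when the noise is \emph{elliptic}, that is, when $B(u)B(u)^*\ge Q$ for a fixed injective covariance operator $Q$. If moreover $f$ and $B$ are bounded, all moments of the solution stay bounded in time, and one might expect that no condition on the parameters is needed. This is so in finite dimensions. For equations whose linear part generates a compact semigroup, boundedness in probability gives an invariant measure \cite{DGZ}, and the existence theorem of \cite{ESTG} also allows any Lipschitz constant of the noise. For delay equations with uniformly nondegenerate noise, uniqueness holds for any Lipschitz constant \cite{HMS}.

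For neural fields this expectation is wrong, both for existence and for uniqueness, and we determine exactly where it fails.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, let $\rho$ be integrable, let $K$ be compact, and let $f$ be bounded and Lipschitz continuous.
\begin{enumerate}[(i)]
\item If $C_B<2\alpha$, then \eqref{eq:model} has an invariant probability measure. If $B$ is also elliptic, this measure is unique, exponentially ergodic and exponentially mixing.
\item If $C_B=2\alpha$ and $B$ is bounded and elliptic, then \eqref{eq:model} has an invariant probability measure.
\item For every $\eps>0$, there is a smooth, bounded and elliptic $B$ with $C_B\le2\alpha+\eps$ for which \eqref{eq:model} has no invariant probability measure.
\item For every $\eps>0$, there are an injective covariance operator $Q$ and a coefficient $B$ with $C_B\le2\alpha+\eps$ and
\[Q\le B(u)B(u)^*\le(1+\eps)Q,\qquad u\in H,\]
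for which \eqref{eq:model} has a continuum of mutually singular invariant probability measures, each with support $H$.
\item For $U=[0,1]$, $\rho\equiv1$ and $f=\tanh$, such a continuum occurs already for $C_B=2\alpha$, with a suitable bounded and elliptic $B$ and a suitable kernel of arbitrarily small $L^2$-norm.
\end{enumerate}
\end{theorem}

The five parts are proved in Theorems \ref{thm:sub}, \ref{thm:crit}, \ref{thm:none}, \ref{thm:many} and \ref{thm:critmany}, in this order. Within the class of bounded elliptic noise coefficients, a bound $C_B\le c$ thus guarantees existence if and only if $c\le2\alpha$, and it guarantees uniqueness for all kernels and activations if and only if $c<2\alpha$. Parts (iii) and (iv) apply to every field, so no assumption of weak, symmetric or inhibitory connectivity can raise the threshold above $2\alpha$. The noise in (iii) may be taken arbitrarily close to any prescribed elliptic additive noise, and the perturbation uses a single Brownian motion. For suitable kernels it also satisfies all structural hypotheses of \cite{OT}, see Corollary \ref{cor:H1}. Part (i) covers kernels of mixed type. Unlike \cite{OT}, however, it requires a bounded activation function and gives no explicit rate.

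The closest earlier counterexample that we know is due to Vrko\v{c} \cite{Vrkoc}, who constructed a differential equation in Hilbert space with bounded solutions and no invariant probability measure. There the vector field is designed for the purpose. Here the drift is prescribed and is a compact perturbation of linear damping, and the noise is elliptic. Families of invariant measures are known for equations whose linear part is not exponentially stable \cite{FFRS} and for parabolic equations on the whole space \cite{JKKM}. In (iv), every mode is damped at the same rate, and the domain may be bounded.

Our construction for (iii) starts from the classical fact that rotational It\^o noise can destabilize a linear system \cite{Mao}. We let such a noise act on a mode only when the total energy of this and all higher modes is small. The coefficient is then bounded, and by Hardy's inequality the cutoff hardly changes its Lipschitz constant. Since every element of $H$ has a small tail, all sufficiently high modes are always unstable. In (iv), each block of modes takes its noise intensity from the energy of the next, larger block, so that a boundary value at infinite frequency is never forgotten. This resembles the conserved parameter of hierarchically interacting diffusions \cite{DG}. Parts (ii) and (iii) parallel the contrast between Browder's fixed point theorem for nonexpansive maps and Kakutani's fixed point free Lipschitz maps, see \cite{GK}. The proof of (i) combines two known tools, a Darbo-type estimate for a measure of noncompactness (see again \cite{GK}) and generalized couplings \cite{HMS,BKS}. In (ii) this estimate gives no decay, and we use instead the behavior of $B$ near points where its norm is almost maximal.

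The noise coefficients in our counterexamples are nonlocal in space. We make no claim of sharpness within the smaller class of pointwise (Nemytskii) coefficients, and we do not treat convolution kernels on $\R^d$, for which $K$ is not compact.

\subsection*{Notation}
We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. A \emph{covariance operator} is a self-adjoint, non-negative operator of trace class. The solution of \eqref{eq:model} is $u(t;v)$, its law is $P_t(v,\cdot)$, and $P_t\varphi(v):=\E\varphi(u(t;v))$. Invariant measures are always Borel probability measures on $H$. Relative entropy is denoted by $\Ent$, and $d_{\mathrm{TV}}\le1$ is the total variation distance. The process $Z$ is a real Brownian motion independent of $W$. The constant $C$ may change from line to line.

\subsection*{Organization of the paper}
Section \ref{sec:2} contains the assumptions, the planar example and three auxiliary lemmas. Section \ref{sec:3} gives the positive results, below the threshold in Subsection \ref{subsec:sub} and at the threshold in Subsection \ref{subsec:crit}. Section \ref{sec:4} can be read independently of Section \ref{sec:3}. It contains the counterexample to existence in Subsection \ref{subsec:none}, its comparison with the hypotheses of \cite{OT} in Subsection \ref{subsec:H1}, and the counterexamples to uniqueness in Subsections \ref{subsec:many} and \ref{subsec:critmany}.

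\section{Assumptions and examples}\label{sec:2}

Let $U\subset\R^d$ be the closure of a non-empty open set, and let $\rho>0$ almost everywhere.

\subsection{Assumptions on the drift and the noise}

The next two assumptions are in force throughout.

\begin{assumption}\label{assu:drift}
The weight $\rho$ is integrable, the operator $K$ is compact on $H$, and $f$ is bounded and Lipschitz continuous.
\end{assumption}

The conditions on $\rho$ and $K$ hold in cases (i) and (iii) of \cite[Assumption 1]{OT}, which are the cases in which invariant measures are studied there. The logistic function and the hyperbolic tangent are admissible activations. Set $G:=KF$ and $m:=\|f\|_\infty\|\rho\|_{L^1(U)}^{1/2}$. For every orthogonal projection $\Pi$,
\begin{equation}\label{eq:G}
\|\Pi G(u)\|\le m\|\Pi K\|,\qquad u\in H.
\end{equation}

\begin{assumption}\label{assu:noise}
The map $B:H\to L_2(V,H)$ is Lipschitz continuous, and $C_B$ is the least constant with $\|B(u)-B(z)\|_2^2\le C_B\|u-z\|^2$ for all $u,z\in H$.
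\end{assumption}

Equation \eqref{eq:model} then has globally Lipschitz coefficients. Its solutions form a continuous Feller and strong Markov process, and their moments of any order are bounded for $t$ and $v$ in bounded sets, see \cite[Chapters 7 and 9]{DPZ}. We often use the mild form
\begin{equation}\label{eq:mild}
u(t)=e^{-\alpha t}v+\int_0^te^{-\alpha(t-s)}G(u(s))\,ds+\int_0^te^{-\alpha(t-s)}B(u(s))\,dW(s).
\end{equation}
If $\sup_u\|B(u)\|_2<\infty$, it shows that all moments are bounded uniformly in $t\ge0$.

\begin{definition}
The coefficient $B$ is \emph{bounded} if $\sup_u\|B(u)\|_2<\infty$. It is \emph{elliptic} if there is an injective covariance operator $Q$ with $B(u)B(u)^*\ge Q$ for all $u\in H$.
\end{definition}

Without ellipticity, uniqueness can fail at every boundary point of the region \eqref{eq:OT}. Let $\psi(z):=z/\max(1,|z|)$ be the nearest point projection of $\mathbb{C}$ onto the closed unit disc. It is $1$-Lipschitz.

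\begin{example}\label{ex:planar}
Let $k,c\ge0$ with $k+c/2=\alpha$. In $H=L^2([0,1])$, let $\Pi$ be the projection onto the functions that are constant on both halves of the interval, and identify its range isometrically with $\mathbb{C}$. Take $K=k\Pi$, $f=\psi|_\R$, and the noise $i\sqrt c\,\psi(\Pi u)\,dZ$. Then $\|K\|\Lip(f)=k$ and $C_B=c$. For $|z|\le\frac12$, the process $ze^{i\sqrt cZ(t)}$ solves \eqref{eq:model}. Hence the uniform measure on every centered circle of radius at most $\frac12$ is invariant.
\end{example}

\subsection{Tightness and changes of drift}

Fix an orthonormal basis of $H$, consisting of eigenvectors of $Q$ when $B$ is assumed elliptic. Let $\pi_N$ be the projection onto the span of the first $N$ vectors, and let $\pi_N^\perp:=\operatorname{Id}-\pi_N$. Since $K$ is compact, $\|\pi_N^\perp K\|\to0$.

\begin{lemma}\label{lem:KB}
Suppose that $B$ is bounded or that $C_B<2\alpha$. There are $\gamma,C_0>0$ such that
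\begin{equation}\label{eq:lyap}
\frac{d}{dt}\E\|u(t;v)\|^2\le\gamma\big(C_0-\E\|u(t;v)\|^2\big),\qquad \E\|u(t;v)\|^2\le e^{-\gamma t}\|v\|^2+C_0.
\end{equation}
If, in addition, $v\in H$ satisfies
\begin{equation}\label{eq:tight}
\lim_{N\to\infty}\sup_{t\ge0}\P\big(\|\pi_N^\perp u(t;v)\|>\eta\big)=0\qquad\text{for every }\eta>0,
\end{equation}
then $\frac1T\int_0^TP_t(v,\cdot)\,dt$ converges weakly to an invariant measure along some sequence $T\to\infty$.
\end{lemma}
\begin{proof}
In both cases, $-2\alpha\|u\|^2+2\langle u,G(u)\rangle+\|B(u)\|_2^2\le\gamma(C_0-\|u\|^2)$ for suitable constants. It\^o's formula gives \eqref{eq:lyap}. By \eqref{eq:lyap} and \eqref{eq:tight}, for every $\eta>0$ there is a finite-dimensional ball whose $\eta$-neighborhood has $P_t(v,\cdot)$-measure at least $1-\eta$ for all $t$. Thus these laws are tight, and the Krylov--Bogoliubov theorem applies.
\end{proof}

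\begin{lemma}\label{lem:girsanov}
Let $B$ be elliptic and $N\in\N$. Let $\xi$ be a continuous adapted process in $\pi_NH$, and let $\tilde u$ solve \eqref{eq:model} with the additional drift $\xi(t)\,dt$. Then
\[\Ent\big(\Law(\tilde u(t))\,\big|\,P_t(v,\cdot)\big)\le\frac1{2q_N}\E\int_0^t\|\xi(s)\|^2\,ds,\]
where $q_N>0$ is the least eigenvalue of $Q$ on $\pi_NH$.
\end{lemma}
\begin{proof}
Since $BB^*\ge q_N\pi_N$, Douglas' factorization lemma shows that the equation $B(\tilde u)\zeta=\xi$ is solvable, and that its solution of least norm satisfies $\|\zeta\|^2\le\|\xi\|^2/q_N$. This solution is the limit of $B^*(BB^*+1/n)^{-1}\xi$, so it is predictable. Set $\zeta$ and $\xi$ equal to zero once $\int\|\zeta\|^2\,ds$ has reached $n$, and call the resulting solution $\tilde u_n$. Girsanov's theorem yields a measure $\P_n$ under which $\tilde u_n(t)$ has law $P_t(v,\cdot)$, with $\Ent(\P|\P_n)\le\frac12\E\int_0^t\|\zeta\|^2\,ds$. Relative entropy decreases under measurable maps and is lower semicontinuous. The claim follows as $n\to\infty$.
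\end{proof}

For $\mathcal E:=\Ent(\tilde\mu|\mu)$, we recall the inequalities of Pinsker and of Bretagnolle--Huber, and a consequence of the bound $\tilde\mu(A)\log(1/\mu(A))\le\mathcal E+\log2$:
\begin{equation}\label{eq:entropy}
d_{\mathrm{TV}}(\tilde\mu,\mu)\le\min\big(\sqrt{\mathcal E/2},\,1-\tfrac12e^{-\mathcal E}\big),\qquad
\tilde\mu(A)\ge\tfrac12\ \Longrightarrow\ \mu(A)\ge\tfrac14e^{-2\mathcal E}.
\end{equation}
To steer the solution towards a point $h\in H$, we use the feedback $\xi=-\lambda\pi_N(\tilde u-h)$ with $\lambda>0$. For bounded $B$, It\^o's formula gives
\begin{equation}\label{eq:feedback}
\E\|\pi_N(\tilde u(t)-h)\|^2\le e^{-2\lambda t}\|v-h\|^2+C_h/\lambda,
\end{equation}
where $C_h$ is independent of $N$, $\lambda$, $t$ and $v$.

\begin{lemma}\label{lem:compact}
Let $B$ be elliptic, with relatively compact range in $L_2(V,H)$. Then \eqref{eq:tight} holds for every $v$, and every invariant measure has support $H$.
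\end{lemma}
\begin{proof}
We have $\sup_u\|\pi_N^\perp B(u)\|_2\to0$. By \eqref{eq:G} and \eqref{eq:mild}, $\sup_t\E\|\pi_N^\perp u(t;v)\|^2\to0$, which gives \eqref{eq:tight}. The same bound holds for the process $\tilde u$ in \eqref{eq:feedback}, uniformly in $\lambda$. Given $v,h\in H$ and $\delta>0$, we may therefore choose first $N$ and then $\lambda$ so that $\P(\|\tilde u(1)-h\|<\delta)\ge\frac12$. By Lemma \ref{lem:girsanov} and \eqref{eq:entropy}, $P_1(v,\cdot)$ charges every ball. Hence so does every invariant measure.
\end{proof}

\section{Existence and uniqueness of invariant measures}\label{sec:3}

The kernel has no influence on the following estimate for the high modes. This is why it does not enter the threshold.

\begin{lemma}\label{lem:tail}
Let $A\subset H$ be bounded, and set $\omega_N(t):=\sup_{v\in A}\E\|\pi_N^\perp u(t;v)\|^2$. Then $\omega_N$ converges locally uniformly to a function $\omega$ with
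\[\omega(t)\le e^{(C_B-2\alpha)t}\omega(0),\qquad t\ge0.\]
\end{lemma}
\begin{proof}
We work on a bounded time interval. The functions $\omega_N$ decrease in $N$, and by It\^o's formula they are Lipschitz continuous uniformly in $N$. So they converge uniformly. It\^o's formula and \eqref{eq:G} also give
\begin{equation}\label{eq:omega}
e^{2\alpha t}\omega_N(t)\le\omega_N(0)+C\|\pi_N^\perp K\|+\int_0^te^{2\alpha s}\sup_{v\in A}\E\|\pi_N^\perp B(u(s;v))\|_2^2\,ds.
\end{equation}
For fixed $n$,
\[\|\pi_N^\perp B(u)\|_2\le\|\pi_N^\perp B(\pi_nu)\|_2+\sqrt{C_B}\,\|\pi_n^\perp u\|.\]
The map $B\circ\pi_n$ sends bounded sets to relatively compact sets. Hence the first term on the right tends to zero as $N\to\infty$, uniformly on bounded sets. It is at most $C(1+\|u\|)$, so the bound on fourth moments shows that, at $u=u(s;v)$, it tends to zero in $L^2(\Omega)$ uniformly in $v\in A$. Therefore
\[\lim_{N\to\infty}\sup_{v\in A}\E\|\pi_N^\perp B(u(s;v))\|_2^2\le C_B\inf_n\omega_n(s)=C_B\,\omega(s).\]
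Pass to the limit in \eqref{eq:omega} by dominated convergence, and apply Gr\"onwall's lemma to $e^{2\alpha t}\omega(t)$.
\end{proof}

\subsection{The subcritical case}\label{subsec:sub}

\begin{theorem}[Ergodicity below the threshold]\label{thm:sub}
Suppose that $C_B<2\alpha$. Then there is an invariant measure $\mu$. If $B$ is elliptic, $\mu$ is unique, and there are $c,C>0$ such that
\begin{equation}\label{eq:rate}
\Big|P_t\varphi(v)-\int_H\varphi\,d\mu\Big|\le C(1+\|v\|^2)e^{-ct}\Lip(\varphi)
\end{equation}
for all $t\ge0$, $v\in H$ and Lipschitz functions $\varphi:H\to\R$.
\end{theorem}
\begin{proof}
\textbf{Existence.} Fix $v\in H$ and $r,S,\eta>0$. For $t\ge S$, the Markov property at time $t-S$ and \eqref{eq:lyap} give
\[\P\big(\|\pi_N^\perp u(t;v)\|>\eta\big)\le\frac{\|v\|^2+C_0}{r^2}+\frac1{\eta^2}\sup_{\|z\|\le r}\E\|\pi_N^\perp u(S;z)\|^2.\]
By Lemma \ref{lem:tail}, the limit of the last term as $N\to\infty$ is at most $\eta^{-2}r^2e^{(C_B-2\alpha)S}$. For $t\le S$, the probability tends to zero uniformly, by the same lemma with $A=\{v\}$. Letting $S\to\infty$ and then $r\to\infty$ proves \eqref{eq:tight}, and Lemma \ref{lem:KB} applies.

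\textbf{Uniqueness.} We use the following special case of \cite[Theorem 2.6]{BKS}. Consider a Feller process on $H$ satisfying \eqref{eq:lyap}. Suppose that there are $\vartheta,C>0$ such that, for all $v,z\in H$, there is a process $\tilde u$ with
\begin{equation}\label{eq:BKS}
\E\|u(t;v)-\tilde u(t)\|\le e^{-\vartheta t/2}\|v-z\|,\qquad d_{\mathrm{TV}}\big(\Law(\tilde u(t)),P_t(z,\cdot)\big)\le C\|v-z\|
\end{equation}
for all $t\ge0$. Suppose also that the last distance is bounded away from $1$, uniformly for $t\ge0$ and $\|v\|^2,\|z\|^2\le4C_0$. Then there is a unique invariant measure $\mu$, and $P_t(v,\cdot)$ and $\mu$ have a coupling $(X,Y)$ with
\begin{equation}\label{eq:W}
\E\min(1,\|X-Y\|)\le C'(1+\|v\|)e^{-c't},
\end{equation}
where $c',C'>0$ do not depend on $t$ and $v$.

Set $k:=\|K\|\Lip(f)$ and $\vartheta:=\alpha-C_B/2$, and choose $N$ with $4\|\pi_N^\perp K\|\Lip(f)\le\vartheta$. Let $u=u(\cdot;v)$. Let $\tilde u$ start at $z$, with additional drift $\xi=(k^2/\vartheta)\pi_N\Delta$, where $\Delta:=u-\tilde u$. Then
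\[2\langle\Delta,G(u)-G(\tilde u)-\xi\rangle\le2k\|\pi_N\Delta\|\|\Delta\|+\frac\vartheta2\|\Delta\|^2-\frac{2k^2}\vartheta\|\pi_N\Delta\|^2\le\vartheta\|\Delta\|^2.\]
It\^o's formula yields $\E\|\Delta(t)\|^2\le e^{-\vartheta t}\|v-z\|^2$. By Lemma \ref{lem:girsanov}, the entropy of $\Law(\tilde u(t))$ relative to $P_t(z,\cdot)$ is at most $C\|v-z\|^2$ for all $t$. Now \eqref{eq:entropy} gives \eqref{eq:BKS} and the uniform bound away from $1$.

By \eqref{eq:lyap} and \eqref{eq:W}, the second moment of $\mu$ is at most $C_0$. Thus \eqref{eq:rate} follows from \eqref{eq:W} and
\[\E\|X-Y\|\le\big(\E\min(1,\|X-Y\|)\big)^{1/2}\big(1+\E\|X-Y\|^2\big)^{1/2}.\qedhere\]
\end{proof}

Estimate \eqref{eq:rate} implies exponential ergodicity and exponential mixing as defined in \cite{OT}. This establishes Theorem \ref{thm:main} (i).

\subsection{The critical case}\label{subsec:crit}

For $C_B=2\alpha$, Lemma \ref{lem:tail} only says that the energy at infinite frequency does not grow. We show that the process keeps entering small balls, where this energy is small. The reason is that, starting from a point where $\|B\|_2$ is almost maximal, $B$ cannot gain mass in the high modes without changing in the low modes. Such a change uses up part of the Lipschitz constant.

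\begin{lemma}\label{lem:access}
Let $B$ be bounded and elliptic, with $C_B\le2\alpha$. For every $\delta>0$ there is $h\in H$ with the following property. For every $r>0$, there are $T>0$ and $p\in(0,1)$ such that
\[\tau^v:=\inf\{t\ge0:\|u(t;v)-h\|\le\delta\}\]
satisfies $\P(\tau^v\le T)\ge p$ whenever $\|v\|\le r$.
\end{lemma}
\begin{proof}
Let $M:=\sup_u\|B(u)\|_2$, and choose $h$ with $\|B(h)\|_2^2\ge M^2-\alpha\delta^2/2$. Write $D(u):=B(u)-B(h)$. Below, $o(1)$ denotes quantities which tend to zero as $N\to\infty$, uniformly in $u\in H$, $t\ge0$ and $\|v\|\le r$. Expanding $\|B(h)+D(u)\|_2^2\le M^2$ and using $\|\pi_N^\perp B(h)\|_2\to0$, we get
\begin{equation}\label{eq:max}
\|D(u)\|_2^2\le\tfrac12\alpha\delta^2+2M\|\pi_ND(u)\|_2+o(1).
\end{equation}

Let $\tilde u$ be the process in \eqref{eq:feedback} with $\lambda=N$, and set $x:=\pi_N^\perp(\tilde u-h)$ and $y:=\pi_N(\tilde u-h)$. For a real process $X$, write $\mathbb{A}X:=\frac1N\int_0^N\E X(t)\,dt$. By \eqref{eq:feedback}, $\mathbb{A}\|y\|^2=o(1)$. The feedback does not appear in the equation for $x$. So the mild form shows that $\E\|x(t)\|^2$ is bounded uniformly in $N$, $t$ and $\|v\|\le r$. Since $\pi_N^\perp(G(u)-\alpha h)$ and $\pi_N^\perp B(h)$ are $o(1)$, It\^o's formula gives
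\[\frac d{dt}\E\|x\|^2=-2\alpha\E\|x\|^2+\E\|\pi_N^\perp D(\tilde u)\|_2^2+o(1).\]
Averaging over $[0,N]$, we obtain
\begin{equation}\label{eq:balance}
2\alpha\mathbb{A}\|x\|^2=\mathbb{A}\|\pi_N^\perp D(\tilde u)\|_2^2+o(1).
\end{equation}
On the other hand, the Lipschitz bound reads
\[\|\pi_ND(\tilde u)\|_2^2+\|\pi_N^\perp D(\tilde u)\|_2^2\le2\alpha\|x\|^2+2\alpha\|y\|^2.\]
Together with \eqref{eq:balance}, this forces $\mathbb{A}\|\pi_ND(\tilde u)\|_2^2=o(1)$. Then \eqref{eq:max} gives $\mathbb{A}\|D(\tilde u)\|_2^2\le\alpha\delta^2/2+o(1)$. Using \eqref{eq:balance} once more, we arrive at
\[\mathbb{A}\|\tilde u-h\|^2\le\delta^2/4+o(1).\]

Fix $N$ so large that the right-hand side is at most $\delta^2/2$, and set $T:=N$. For each $\|v\|\le r$, there is $t\le T$ with $\P(\|\tilde u(t)-h\|\le\delta)\ge\frac12$. Moreover, $\E\int_0^T\|\xi\|^2\,ds\le N^3\delta^2/2$. The claim follows from Lemma \ref{lem:girsanov} and \eqref{eq:entropy}.
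\end{proof}

\begin{theorem}[Existence at the threshold]\label{thm:crit}
If $B$ is bounded and elliptic and $C_B=2\alpha$, then \eqref{eq:tight} holds for every $v\in H$, and there is an invariant measure.
\end{theorem}
\begin{proof}
Fix $\delta>0$, and apply Lemma \ref{lem:access} with $r^2=8C_0$. Increase $T$ so that $e^{-\gamma T}\le\frac12$. Set
\[a_n:=\P(\tau^v>nT),\qquad b_n:=\frac1{4C_0}\E\big[\|u(nT;v)\|^2;\,\tau^v>nT\big].\]
The event $\{\tau^v>nT,\ \|u(nT;v)\|\le r\}$ has probability at least $a_n-b_n/2$. By the Markov property and \eqref{eq:lyap},
\[a_{n+1}\le(1-p)a_n+\tfrac p2b_n,\qquad b_{n+1}\le\tfrac14a_n+\tfrac12b_n.\]
So $\max(a_n,b_n)$ contracts by the factor $\vartheta:=\max(1-\frac p2,\frac34)<1$, and
\[\P(\tau^v>nT)\le\vartheta^n\big(1+\|v\|^2/(4C_0)\big),\qquad v\in H.\]

Let $t\ge nT$, and consider the first visit to $A:=\{z:\|z-h\|\le\delta\}$ after time $t-nT$. By the last estimate and \eqref{eq:lyap}, it takes place by time $t$, except on an event of probability at most $\vartheta^n(2+\|v\|^2/C_0)$. The strong Markov property at this visit gives
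\[\P\big(\|\pi_N^\perp u(t;v)\|>\eta\big)\le\vartheta^n\big(2+\|v\|^2/C_0\big)+\eta^{-2}\sup_{s\le nT}\omega_N(s),\]
with $\omega_N$ as in Lemma \ref{lem:tail} for the ball $A$. Here $\omega(0)=\delta^2$, so the limit of the last term as $N\to\infty$ is at most $\delta^2/\eta^2$. Times $t\le nT$ are covered by Lemma \ref{lem:tail} for the set $\{v\}$. Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{eq:tight}, and Lemma \ref{lem:KB} applies.
\end{proof}

This establishes Theorem \ref{thm:main} (ii).

\section{Nonexistence and nonuniqueness of invariant measures}\label{sec:4}

In each construction below, $E_1,E_2,\ldots$ are mutually orthogonal finite-dimensional subspaces of $H$, the projection onto $E_j$ is $\Pi_j$, and $u_j:=\Pi_ju$.

\subsection{Nonexistence of invariant measures}\label{subsec:none}

Given $\eta,r_1>0$, choose $r_0>0$ and a smooth function $\chi:[0,\infty)\to[0,1]$ with
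\[\chi=1\text{ on }[0,r_0],\qquad\chi=0\text{ on }[r_1,\infty),\qquad|r\chi'(r)|\le\eta.\]
A slowly varying function of $\log r$ will do, with $r_0$ small enough. Define
\[R_j(u):=\Big(\sum_{i\ge j}\|u_i\|^2\Big)^{1/2},\qquad\Psi(u):=\sum_{j\ge1}\chi(R_j(u))\,u_j.\]
The map $\Psi$ leaves all but finitely many components $u_j$ unchanged. Nevertheless it is bounded and almost nonexpansive.

\begin{lemma}\label{lem:Psi}
The map $\Psi:H\to H$ is of class $C^\infty$, with $\sup_u\|\Psi(u)\|\le r_1$ and $\Lip(\Psi)\le1+2\eta$. More generally, for every non-decreasing sequence $\ell_j>0$,
\begin{equation}\label{eq:weighted}
\sum_j\ell_j\|\Pi_j(\Psi(u)-\Psi(v))\|^2\le(1+2\eta)^2\sum_j\ell_j\|u_j-v_j\|^2,\qquad u,v\in H.
\end{equation}
\end{lemma}
\begin{proof}
Each function $\chi\circ R_j$ is smooth, because $\chi$ is constant near zero. On any ball of radius $r_0/2$, all but finitely many of these functions equal $1$. So $\Psi$ is smooth. If $j_0$ is the first index with $R_{j_0}(u)<r_1$, then $\|\Psi(u)\|\le R_{j_0}(u)<r_1$.

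The derivative of $\Psi$ at $u$ in the direction $z$ has the components
\[\chi(R_j)z_j+\zeta_j,\qquad\zeta_j:=\frac{\chi'(R_j)}{R_j}\Big(\sum_{i\ge j}\langle u_i,z_i\rangle\Big)u_j,\]
where $\zeta_j=0$ if $u_j=0$. Discard the indices with $u_i=0$, and put $\nu_i:=\|u_i\|^2$ and $g_i:=\ell_i^{1/2}\|z_i\|/\|u_i\|$. As $\ell_j\le\ell_i$ for $i\ge j$,
\[\sum_j\ell_j\|\zeta_j\|^2\le\eta^2\sum_j\nu_j\bigg(\frac{\sum_{i\ge j}\nu_ig_i}{\sum_{i\ge j}\nu_i}\bigg)^2\le4\eta^2\sum_i\nu_ig_i^2\le4\eta^2\sum_i\ell_i\|z_i\|^2.\]
The middle step is a weighted Hardy inequality. It follows from Doob's $L^2$-inequality on the finite measure space $(\N,\nu)$, since the quotient is the value at $j$ of the conditional expectation of $g$ given the sets $\{1\},\ldots,\{j-1\}$. The triangle inequality and integration along the segment from $v$ to $u$ give \eqref{eq:weighted}.
\end{proof}

Next we need a planar estimate. Let $J(y_1,y_2):=(-y_2,y_1)$ and $e:=(0,1)$. For $b>0$ and $s\in[0,1]$, let $\Lcal_s$ be the generator of the diffusion $dy=-\alpha y\,dt+(sbJy+e)\,dZ$ in $\R^2$.

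\begin{lemma}\label{lem:planar}
If $b^2>2\alpha$, there are $c_0,c_1>0$ and a smooth function $\phi:\R^2\to\R$ with bounded first and second derivatives such that
\[\Lcal_1\phi\ge c_0,\qquad\Lcal_s\phi\ge c_0-c_1\quad\text{for all }s\in[0,1].\]
\end{lemma}
\begin{proof}
Set $\phi:=\log\Phi$, where
\[\Phi(y):=A+(y_1+b/\alpha)^2+y_2^2,\qquad A:=\frac{4(1-b^2/\alpha)^2}{b^2-2\alpha}>0.\]
A direct computation gives
\[\Lcal_1\Phi=(b^2-2\alpha)|y|^2+1,\qquad\nabla\Phi\cdot(bJy+e)=2(1-b^2/\alpha)y_2.\]
Since $\Phi\ge A$,
\[\Lcal_1\phi=\frac{(b^2-2\alpha)|y|^2+1}{\Phi}-\frac{2(1-b^2/\alpha)^2y_2^2}{\Phi^2}\ge\frac{\frac12(b^2-2\alpha)|y|^2+1}{\Phi},\]
and the right-hand side has a positive infimum $c_0$. Finally, $|\nabla\phi|\le C(1+|y|)^{-1}$ and $|\nabla^2\phi|\le C(1+|y|)^{-2}$. So $\Lcal_s\phi$ is bounded, uniformly in $s$.
\end{proof}

\begin{theorem}[Nonexistence]\label{thm:none}
Let $B_0\in L_2(V,H)$ and $\eps>0$. There is a map $\sigma:H\to H$ of class $C^\infty$ with
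\[\sup_u\|\sigma(u)\|\le\eps,\qquad\Lip(\sigma)^2\le2\alpha+\eps,\]
such that the equation
\begin{equation}\label{eq:none}
du=\big[-\alpha u+KF(u)\big]\,dt+B_0\,dW+\sigma(u)\,dZ
\end{equation}
has no invariant measure.
\end{theorem}
\begin{proof}
Choose $b,\eta>0$ with $b^2>2\alpha$ and $b^2(1+2\eta)^2\le2\alpha+\eps$. Set $r_1:=\eps/(2b)$ and $\delta_j:=\eps2^{-j-1}$. Since $K$ is compact and $B_0$ is Hilbert--Schmidt, we can choose planes $E_j$, spanned by basis vectors of sufficiently high index, such that
\begin{equation}\label{eq:epsj}
\eps_j:=\delta_j^{-1}\big(m\|\Pi_jK\|+\|\Pi_jB_0\|_2\big)\longrightarrow0.
\end{equation}
Identify each $E_j$ isometrically with $\R^2$, let $e_j\in E_j$ correspond to $e$, and define
\[\sigma(u):=\sum_{j\ge1}\big(b\,\chi(R_j(u))\,Ju_j+\delta_je_j\big).\]
Smoothness and the two bounds on $\sigma$ follow from Lemma \ref{lem:Psi}.

Fix $v\in H$ and $j\in\N$. The process $y:=\delta_j^{-1}\Pi_ju(\cdot;v)$ satisfies
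\[dy=-\alpha y\,dt+\big(\chi(R_j(u))\,bJy+e\big)\,dZ+\delta_j^{-1}\Pi_jG(u)\,dt+\delta_j^{-1}\Pi_jB_0\,dW.\]
Outside the set $O_j:=\{u\in H:R_j(u)>r_0\}$, we have $\chi(R_j(u))=1$. It\^o's formula, Lemma \ref{lem:planar} and \eqref{eq:G} therefore yield
\[\E\phi(y(T))-\phi(y(0))\ge\big(c_0-C(\eps_j+\eps_j^2)\big)T-c_1\int_0^TP_t(v,O_j)\,dt,\]
where $C$ depends only on $\phi$. The left-hand side is bounded in $T$, by \eqref{eq:lyap} and the Lipschitz continuity of $\phi$. Hence there is $j_0$ such that
\begin{equation}\label{eq:escape}
\liminf_{T\to\infty}\frac1T\int_0^TP_t(v,O_j)\,dt\ge\frac{c_0}{2c_1}\qquad\text{for all }v\in H\text{ and }j\ge j_0.
\end{equation}
If $\mu$ were invariant, integrating \eqref{eq:escape} against $\mu$ and using Fatou's lemma would give $\mu(O_j)\ge c_0/(2c_1)$ for all $j\ge j_0$. This is impossible, because the sets $O_j$ decrease to the empty set.
\end{proof}

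Equation \eqref{eq:none} has the form \eqref{eq:model}, with noise space $V\oplus\R$ and $B=(B_0,\sigma)$. Here $C_B=\Lip(\sigma)^2$ and $BB^*\ge B_0B_0^*$. So $B$ is elliptic whenever $B_0$ has dense range. This establishes Theorem \ref{thm:main} (iii).

\subsection{The nonlocal Hilbert space}\label{subsec:H1}

Let $K$ be self-adjoint, semidefinite and Hilbert--Schmidt. In this case the existence theorem of \cite{OT} works in the space $H_1:=|K|^{1/2}H$, with norm $\|u\|_1:=\||K|^{-1/2}u\|$. It requires that
\begin{equation}\label{eq:H1}
\|B(u)\|^2_{L_2(V,H_1)}\le\tilde C_B\|u\|_1^2+C,\qquad\|B(u)-B(v)\|_{L_2(V,H_1)}\le\hat C_B\|u-v\|_1
\end{equation}
for $u,v\in H_1$, and that
\[\beta:=2\|K\|\big(\Lip(f)+|f(0)|\|\rho\|_{L^1(U)}^{1/2}\big)+\tilde C_B<2\alpha.\]
The additional regularity \eqref{eq:H1} does not exclude our example.

\begin{corollary}\label{cor:H1}
Let $K$ be self-adjoint, semidefinite and Hilbert--Schmidt, with infinitely many multiple non-zero eigenvalues. Let $B_0\in L_2(V,H_1)$. Then $\sigma$ in Theorem \ref{thm:none} can be chosen so that $B=(B_0,\sigma)$ also satisfies \eqref{eq:H1}, on the noise space $V\oplus\R$, with $\tilde C_B=\hat C_B^2=2\alpha+\eps$.
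\end{corollary}
\begin{proof}
Take $E_j$ inside an eigenspace of $|K|$ with eigenvalue $\lambda_j$, where $1\ge\lambda_1>\lambda_2>\cdots>0$. Replace $\delta_j$ by $\eps2^{-j-1}\lambda_j^{1/2}$. Then
\[\eps_j=\eps^{-1}2^{j+1}\big(m\lambda_j^{1/2}+\|\Pi_jB_0\|_{L_2(V,H_1)}\big).\]
So \eqref{eq:epsj} holds if the sequence of eigenvalues is sparse enough, and the proof of Theorem \ref{thm:none} applies. Moreover, $\|\sigma(0)\|_1\le\eps$ and $\|\Psi(u)\|_1\le\|u\|_1$. As $b^2<2\alpha+\eps$, this gives the first bound in \eqref{eq:H1}. The second is \eqref{eq:weighted} with $\ell_j=1/\lambda_j$.
\end{proof}

\begin{example}
On $U=[0,1]$ with $\rho\equiv1$, take $f=\tanh$, $V=H$, $B_0=K$ and
\[w(x,y)=\pm\kappa\sum_{n\ge0}2^{-n}\cos\big(2\pi n(x-y)\big),\qquad\kappa>0.\]
The operator $K$ is injective and of trace class, so Corollary \ref{cor:H1} applies and $B$ is elliptic. For small $\kappa$, the three numbers $\beta$, $2\|K\|\Lip(f)+C_B$ and $\hat C_B^2$ are all below $2\alpha+2\eps$, and there is no invariant measure. These are the numbers that the existence theorem, the uniqueness theorem and the theorem on the monotone case in \cite{OT} require to be below $2\alpha$. Each of the three theorems thus becomes false if $2\alpha$ is replaced in its hypotheses by any larger number.
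\end{example}

\subsection{Nonuniqueness of invariant measures}\label{subsec:many}

\begin{theorem}[Nonuniqueness]\label{thm:many}
Let $V=H$ and $\eps>0$. There are an injective covariance operator $Q$ and a coefficient $B$ with $C_B\le2\alpha+\eps$ and $Q\le B(u)B(u)^*\le(1+\eps)Q$ for all $u$, such that \eqref{eq:model} has mutually singular invariant measures $\mu_\theta$, $\theta\in[1,1+\eps]$, each with support $H$.
\end{theorem}
\begin{proof}
Set $L:=(1+\eps/(2\alpha))^{1/2}$ and $a_j:=L^{-j}$. Since $K$ is compact, we can choose the spaces $E_j$ with
\[\dim E_j=4^j,\qquad m\|\Pi_jK\|\le2^{-j}a_j.\]
Let $Q_0$ be an injective covariance operator on the orthogonal complement of $\bigoplus_jE_j$, extended by zero. Write $X_j(u):=\|u_j\|^2/a_j^2$, and let $[x]$ be the point of $[1,1+\eps]$ nearest to $x\in\R$. Define
\[B(u):=Q_0^{1/2}+\sqrt{2\alpha}\sum_{j\ge1}2^{-j}a_j[X_{j+1}(u)]^{1/2}\,\Pi_j,\qquad Q:=Q_0+2\alpha\sum_{j\ge1}4^{-j}a_j^2\,\Pi_j.\]
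The two-sided bound on $BB^*$ is immediate. Since $\|2^{-j}\Pi_j\|_2=1$ and $\sum_ja_j^2<\infty$, the operator $Q$ is of trace class and $B$ has relatively compact range. The function $s\mapsto[s^2]^{1/2}$ is $1$-Lipschitz, so
\[\|B(u)-B(v)\|_2^2\le2\alpha\sum_{j\ge1}\frac{a_j^2}{a_{j+1}^2}\|u_{j+1}-v_{j+1}\|^2\le(2\alpha+\eps)\|u-v\|^2.\]

Fix $\theta\in[1,1+\eps]$, choose $v\in H$ with $X_j(v)=\theta$ for all $j$, and write $X_j(t):=X_j(u(t;v))$. By \eqref{eq:mild}, $\sup_{j,t}\E X_j(t)<\infty$. It\^o's formula gives
\[dX_j=2\alpha\big([X_{j+1}]-X_j\big)\,dt+g_j\,dt+dM_j,\]
where $|g_j|\le2^{1-j}X_j^{1/2}$ and $M_j$ is a martingale with $d\langle M_j\rangle=8\alpha\,4^{-j}X_j[X_{j+1}]\,dt$. Hence
\[X_j(t)-\theta=2\alpha\int_0^te^{-2\alpha(t-s)}\big([X_{j+1}(s)]-\theta\big)\,ds+\int_0^te^{-2\alpha(t-s)}\big(g_j(s)\,ds+dM_j(s)\big).\]
The last integral has $L^1(\Omega)$-norm at most $C2^{-j}$, uniformly in $t$. Also $|[x]-\theta|\le|x-\theta|$. For $T>0$, the numbers $d_j:=\sup_{t\le T}\E|X_j(t)-\theta|$ thus satisfy
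\[d_j\le(1-e^{-2\alpha T})\,d_{j+1}+C2^{-j}.\]
They are bounded in $j$, and $1-e^{-2\alpha T}<1$. Iteration gives $d_j\le2C2^{-j}$, with $C$ independent of $T$.

By Lemmas \ref{lem:KB} and \ref{lem:compact}, the time averages of $P_t(v,\cdot)$ have an invariant limit point $\mu_\theta$ with support $H$. The function $|X_j-\theta|$ is continuous and non-negative, so $\int|X_j-\theta|\,d\mu_\theta\le2C2^{-j}$. Summing over $j$, we see that $\mu_\theta$ is concentrated on $\{u:\lim_jX_j(u)=\theta\}$. These sets are pairwise disjoint.
\end{proof}

This establishes Theorem \ref{thm:main} (iv).

\subsection{Nonuniqueness in the critical case}\label{subsec:critmany}

The last proof needs $L>1$ in order that $\sum_ja_j^2<\infty$. For $C_B=2\alpha$, we use a rotational noise which exactly cancels the damping, and we let the kernel carry information from $E_{j+1}$ to $E_j$.

\begin{theorem}[Nonuniqueness at the threshold]\label{thm:critmany}
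Let $U=[0,1]$, $\rho\equiv1$, $f=\tanh$ and $\eps>0$. There are a kernel with $\|w\|_{L^2(U\times U)}\le\eps$ and a bounded elliptic coefficient $B$ with $C_B=2\alpha$, such that \eqref{eq:model} has mutually singular invariant measures $\mu_\theta$, $\theta\in[0,1]$, each with support $H$.
\end{theorem}
\begin{proof}
\textbf{Construction.} Let $I_j:=[2^{-j},2^{1-j})$ for $j\ge1$. Let $E_j$ be spanned by the normalized indicator functions of the two halves of $I_j$, which we identify with $1,i\in\mathbb{C}$. Set $a_j:=4^{-j}$ and $\kappa_j:=\kappa2^{-j}$, where $\kappa:=\min(\alpha,\eps)/10$. Define $K$ and $\sigma$, both with values in $\bigoplus_jE_j$, by
\[(Ku)_j:=\kappa_j(4u_{j+1}-u_j),\qquad\sigma(u)_j:=i\sqrt{2\alpha}\,a_j\,\psi(u_j/a_j).\]
Then $\|K\|_2^2=34\sum_j\kappa_j^2\le\eps^2$, so $K$ has a kernel with $L^2$-norm at most $\eps$. Let $Q$ be an injective covariance operator which leaves each $L^2(I_j)$ invariant and has trace at most $\kappa_j4^{-j}a_j^2$ on it. We take the noise $Q^{1/2}dW+\sigma(u)\,dZ$. Its coefficient is elliptic, has relatively compact range, and satisfies $C_B=2\alpha$.

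Fix $\theta\in[0,1]$. Let $u$ be the solution starting at the point $v\in\bigoplus_jE_j$ with $v_j=\theta a_j$.

\textbf{Linearization.} The numbers $n_j:=\sup_{t\ge0}(\E\|u(t)\|_{L^2(I_j)}^4)^{1/4}$ are bounded in $j$, because $G$ and $B$ are bounded. By \eqref{eq:mild}, the Burkholder--Davis--Gundy inequality and $|\tanh s|\le|s|$,
\[n_j\le Ca_j+\alpha^{-1}\kappa_j(4n_{j+1}+n_j).\]
Since $\kappa_j\le\alpha/20$, this gives $n_j\le Ca_j+\frac12n_{j+1}$, and iteration yields $n_j\le Ca_j$. From $|\tanh s-s|\le s^2$, we get
\[\|\Pi_j(F(u)-u)\|\le2^{(j+1)/2}\|u\|_{L^2(I_j)}^2.\]
With $y_j:=u_j/a_j$, we may therefore write
\[a_j^{-1}\Pi_jG(u)=\kappa_j(y_{j+1}-y_j+g_j),\qquad\sup_{t\ge0}\big(\E|g_j(t)|^2\big)^{1/2}\le C2^{j/2}a_j\le C2^{-j}.\]

\textbf{Comparison with a rotation.} The process $Y(t):=\theta e^{i\sqrt{2\alpha}Z(t)}$ satisfies
\[dY=-\alpha Y\,dt+i\sqrt{2\alpha}\,\psi(Y)\,dZ.\]
Set $\Delta_j:=y_j-Y$, so that $\Delta_j(0)=0$. In It\^o's formula for $|\Delta_j|^2$, the damping and the noise $Z$ contribute $-2\alpha|\Delta_j|^2+2\alpha|\psi(y_j)-\psi(Y)|^2\le0$. Hence
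\begin{align*}
\frac d{dt}\E|\Delta_j|^2&\le2\kappa_j\E\operatorname{Re}\big(\overline{\Delta_j}\,(\Delta_{j+1}-\Delta_j+g_j)\big)+\kappa_j4^{-j}\\
&\le\kappa_j\big(-\E|\Delta_j|^2+\E|\Delta_{j+1}+g_j|^2+4^{-j}\big).
\end{align*}
For $T>0$, the numbers $d_j:=\sup_{t\le T}(\E|\Delta_j(t)|^2)^{1/2}$ thus satisfy
\[d_j\le(1-e^{-\kappa T})^{1/2}\big(d_{j+1}+C2^{-j}\big).\]
They are bounded in $j$, as $d_j\le n_j/a_j+1$. Iteration gives $d_j\le2C2^{-j}$, with $C$ independent of $T$. Since $|Y|=\theta$, we have $\sup_t\E\big||y_j(t)|-\theta\big|\le2C2^{-j}$. As at the end of the proof of Theorem \ref{thm:many}, Lemmas \ref{lem:KB} and \ref{lem:compact} yield an invariant measure $\mu_\theta$ with support $H$ which is concentrated on $\{u:\lim_j\|u_j\|/a_j=\theta\}$.
\end{proof}

This establishes Theorem \ref{thm:main} (v).

\end{document}
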